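\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oB}{\overline{B}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A short proof of the Liu--Zhao theorem]{A short proof of the Liu--Zhao upper tail theorem for random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Zhao found the first order asymptotics of the logarithmic upper tail probability for two subgraph counts in a sparse random $r$-uniform hypergraph: cliques on more than $r$ vertices, and (for $r=3$) the Pasch configuration, which is formed by alternate faces of an octahedron.

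We give a short, elementary and self-contained proof of their theorem. It works for all edge densities $n^{-1/\Delta}\ll p\ll 1$, where $\Delta$ is the maximum degree of the hypergraph being counted, a range that contains the original one. A moment bound and a union bound over codegree sequences take the place of the nonlinear large deviation principle. The extremal problem that remains is solved with a single degree threshold.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Upper tails in random graphs}

How unlikely is it that the random graph $G_{n,p}$ contains $1+\delta$ times the expected number of copies of a fixed graph $H$? This question was popularized by Janson and Ruci\'nski \cite{JR}, and there are now two ways of finding the leading constant in the logarithm of the probability.

The first is analytic. Large deviation principles, developed by Chatterjee and Varadhan \cite{CV}, Chatterjee and Dembo \cite{CD}, Eldan \cite{Eld} and others, reduce the question to minimizing relative entropy over weighted graphs. In the sparse regime this variational problem was solved by Lubetzky and Zhao \cite{LuZ} for cliques, and by Bhattacharya, Ganguly, Lubetzky and Zhao \cite{BGLZ} in general.

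The second is combinatorial. Harel, Mousset and Samotij \cite{HMS}, refining a moment argument of Janson, Oleszkiewicz and Ruci\'nski \cite{JOR}, showed that the upper tail is caused by the presence of a small set of edges, called a seed. The main work is then to count the essential parts of seeds. This was done for regular graphs in \cite{HMS,BB} and for irregular graphs in \cite{BK,CHMS}.

\subsection{Random hypergraphs}

Let $G^{(r)}_{n,p}$ be the random $r$-uniform hypergraph (\emph{$r$-graph}) on $[n]$ in which each $r$-set is an edge independently with probability $p$, and let $X_H$ count its copies of a fixed $r$-graph $H$. We write $K_k^{(r)}$ for the complete $r$-graph on $k$ vertices. The \emph{Pasch configuration} is the $3$-graph with vertices $x,x',y,y',z,z'$ and edges
\begin{equation}\label{eq:pasch}
xyz',\qquad xy'z,\qquad x'yz,\qquad x'y'z'.
\end{equation}
Each edge contains one vertex from each of the \emph{opposite pairs} $xx'$, $yy'$, $zz'$.

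\begin{theorem}\label{thm:main}
Fix $\delta>0$, and let $p=p(n)$.
\begin{enumerate}
\item[(a)] Let $H=K_k^{(r)}$ with $k>r\ge2$, and put $\Delta=\binom{k-1}{r-1}$. If $n^{-1/\Delta}\ll p\ll1$, then
\[
-\log\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)\sim
\min\left\{\frac{\delta^{r/k}}{r!},\frac{\delta}{(r-1)!\,k}\right\}n^rp^{\Delta}\log(1/p).
\]
\item[(b)] Let $H$ be the Pasch configuration. If $n^{-1/2}\ll p\ll1$, then
\[
-\log\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)\sim
\frac16\min\left\{\sqrt{9+3\delta}-3,\sqrt\delta\right\}n^3p^2\log(1/p).
\]
\end{enumerate}
\end{theorem}

Liu and Zhao \cite[Theorem 1.2]{LiuZ} proved this in the smaller range $n^{-1/(6|E(H)|)}\log n<p\ll1$. (The condition $k>r$ is implicit there; for $k=r$ the count is binomial.) They combined Eldan's theorem with a Gaussian width estimate and a solution of the entropic variational problem. Cook, Dembo and Pham \cite{CDP} replaced the first two ingredients by a sparse regularity method. For homomorphism counts, this gives (a) when $p\gg n^{-1/(\Delta+1)}$ and (b) when $p\gg n^{-1/2}$; see \cite[Theorem 1.1]{CN}. Cook and Nguyen \cite{CN} went on to solve the variational problem for further families of hypergraphs. The case $r=2$ of (a) is contained in \cite{HMS}. For $r\ge3$ we have not seen (a) proved in the whole range above.

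Our proof uses no large deviation principle or regularity lemma. Its tools are the inequalities of Markov and H\"older and linear programming duality. It is short for two reasons.

\begin{enumerate}
\item The part of a seed that matters lies in a set that is not much larger than a seed and is \emph{determined by the codegrees of the seed} (Lemma \ref{lem:container}). This takes two applications of the generalized H\"older inequality and holds for every $H$ of maximum degree $\Delta\ge2$. When $p\gg n^{-1/\Delta}$, we can afford a union bound over all codegree sequences. We are left with an extremal problem whose only constraint is on total weight.
\item For the Pasch configuration, \cite{LiuZ} uses three degree classes at different scales, two adaptive thresholding arguments and a case analysis. We show that two classes suffice, and we find the threshold between them by averaging.
\end{enumerate}

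The remaining ideas are borrowed, although we prove everything we use. The moment bound for seeds and the probability estimate for planting are from \cite{HMS}. For graphs, degree conditions are used to locate the essential edges of a seed in \cite{HMS,BB}. Expanding over subgraphs, splitting by degree and applying the generalized H\"older inequality is the method of \cite{LuZ}, and adaptive thresholds come from \cite{BGLZ}. Fractional matchings are used in this way in \cite{FK,CN}. The planted constructions, the truncation in Section \ref{sec:entropy}, and the prototypes of the individual estimates in Sections \ref{sec:clique} and \ref{sec:pasch} are from \cite{LiuZ}.

\subsection{Paper organization}

Section \ref{sec:var} states the reduction to an extremal problem and the solution of that problem, and deduces Theorem \ref{thm:main} from them. The same deduction recovers the solution of the entropic variational problem in \cite{LiuZ}. Sections \ref{sec:clique} and \ref{sec:pasch} solve the extremal problem for cliques and for the Pasch configuration. Section \ref{sec:reduction} proves the reduction.

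\section{The variational problems}\label{sec:var}

\subsection{Notation}

Throughout, $r\ge2$ and $H$ is a fixed $r$-graph with $k$ vertices, $h$ edges and maximum degree $\Delta\ge2$. Hypergraphs are identified with their edge sets. As $n\to\infty$, the notations $f\ll g$, $f\lesssim g$ and $f\sim g$ mean $f=o(g)$, $f=O(g)$ and $f=(1+o(1))g$. Implied constants and error terms may depend on $H$ and other fixed parameters, but never on the weighted hypergraph under consideration. Put
\[
M=n^rp^\Delta/r!.
\]

Integrals are taken with respect to the uniform probability measure $\lambda$ on a power of $[n]$. For a symmetric function $f$ on $[n]^r$ and an $r$-graph $F$, let
\[
t(F,f)=\int\prod_{e\in F}f(x_e)\dd x_{V(F)},\qquad\text{where } x_e=(x_v)_{v\in e}.
\]
A \emph{weighted $r$-graph} is a function $U\colon\binom{[n]}r\to[0,1]$. We also view it as a symmetric function on $[n]^r$ that vanishes on tuples with a repeated entry. Its total weight is $|U|=\sum_{S\in\binom{[n]}r}U(S)$, so that $\int U=p^\Delta|U|/M$.

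Write $G=G^{(r)}_{n,p}$, and let $X$ count labeled copies of $H$ in $G$. Labeling does not change the upper tail event
\[
\mathcal U=\{X\ge(1+\delta)\EE X\}.
\]
We have $\EE X\sim n^kp^h$ and $X\le p^{-h}\EE X$. For $A\subseteq\binom{[n]}r$, let $W_A$ be the weighted $r$-graph equal to $1$ on $A$ and to $p$ on all other $r$-sets. Summing over the labeled copies $H'$ of $H$ in $K_n^{(r)}$, we get
\begin{equation}\label{eq:cond}
\EE[X\mid A\subseteq G]=\sum_{H'}p^{|H'\setminus A|}\le n^kt(H,W_A)\le n^kt(H,p+\one_A).
\end{equation}

\subsection{The reduction and the solution}

The entropic variational problem of \cite{LiuZ} is
\[
\phi(H,n,p,\delta)=\inf\bigl\{I_p(W): W\text{ a weighted $r$-graph with } t(H,W)\ge(1+\delta)p^h\bigr\},
\]
where $I_p(W)=\sum_{S\in\binom{[n]}r}I_p(W(S))$ and $I_p(u)=u\log\frac up+(1-u)\log\frac{1-u}{1-p}$. It is not needed for Theorem \ref{thm:main}, but it costs little to treat it at the same time. Both $\PP(\mathcal U)$ and $\phi$ are controlled by a simpler extremal problem: maximize $t(H,p+U)$ given the total weight of $U$.

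\begin{theorem}[Reduction to the extremal problem]\label{thm:reduction}
Let $H$ be any $r$-graph with maximum degree $\Delta\ge2$, and let $n^{-1/\Delta}\ll p\ll1$. Fix $\theta>0$ and $\delta>\delta_0>0$. Suppose that $t(H,p+U)\le(1+\delta_0+o(1))p^h$ uniformly over weighted $r$-graphs with $|U|\le\theta M$. Then both $-\log\PP(\mathcal U)$ and $\phi(H,n,p,\delta)$ are at least $(\theta-o(1))M\log(1/p)$.
\end{theorem}

\begin{theorem}[Solution to the extremal problem]\label{thm:extremal}
Define $Q$ as follows.
\begin{enumerate}
\item[(a)] If $H=K_k^{(r)}$ with $k>r\ge2$, let $Q(\theta)=\max\{\theta^{k/r},\,k\theta/r\}$.
\item[(b)] If $H$ is the Pasch configuration, let $Q(\theta)=\max\{\theta^2,\,2\theta+\theta^2/3\}$.
\end{enumerate}
In either case, for fixed $\theta>0$ and $p\ll1$, we have $t(H,p+U)\le(1+Q(\theta)+o(1))p^h$ uniformly over weighted $r$-graphs with $|U|\le\theta M$.
\end{theorem}

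The function $Q$ is an increasing bijection of $[0,\infty)$. Its inverse at $\delta$ is $\min\{\delta^{r/k},r\delta/k\}$ in case (a) and $\min\{\sqrt\delta,\sqrt{9+3\delta}-3\}$ in case (b). So the next statement contains both Theorem \ref{thm:main} and \cite[Theorem 2.3]{LiuZ}.

\begin{corollary}\label{cor:both}
Let $H$ be as in Theorem \ref{thm:extremal}, fix $\delta>0$, and let $n^{-1/\Delta}\ll p\ll1$. Then
\[
-\log\PP(\mathcal U)\sim\phi(H,n,p,\delta)\sim Q^{-1}(\delta)\,M\log(1/p).
\]
\end{corollary}

\begin{proof}
For the lower bounds, apply Theorems \ref{thm:reduction} and \ref{thm:extremal} with any $0<\theta<Q^{-1}(\delta)$ and $\delta_0=Q(\theta)$.

For the upper bounds, fix $\theta>Q^{-1}(\delta)$. Since $H$ is regular, $h=k\Delta/r$. We plant one of two edge sets $A$, each built on a vertex set $T$ with $1\ll|T|\ll n$, and each with $|A|\sim\theta M$. We measure contributions to the sum in \eqref{eq:cond} in units of $n^kp^h$, up to $o(1)$. The copies of $H$ that avoid $T$ contribute $1$.
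\begin{itemize}
\item \emph{Clique.} Let $|T|\sim(\theta p^\Delta)^{1/r}n$ and $A=\binom Tr$. The copies inside $T$ contribute $\theta^{k/r}$.
\item \emph{Hub.} Let $|T|\sim\theta p^\Delta n/r$, and let $A$ consist of the $r$-sets that meet $T$. The copies with exactly one vertex in $T$ contribute $k\theta/r$. In case (b), those that meet $T$ exactly in an opposite pair contribute a further $3(\theta/3)^2$.
\end{itemize}
The better choice has $\EE[X\mid A\subseteq G]\ge(1+Q(\theta)-o(1))n^kp^h$, and $Q(\theta)>\delta$. For large $n$, \eqref{eq:cond} therefore gives $\phi(H,n,p,\delta)\le I_p(W_A)=|A|\log(1/p)$. Moreover,
\[
\EE[X\mid A\subseteq G]\le\bigl(1+\delta+p^{-h}\,\PP(\mathcal U\mid A\subseteq G)\bigr)\EE X,
\]
so $\PP(\mathcal U\mid A\subseteq G)\gtrsim p^h$. As $M\to\infty$, we get $\PP(\mathcal U)\gtrsim p^{|A|+h}=p^{(\theta+o(1))M}$. Now let $\theta$ decrease to $Q^{-1}(\delta)$.
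\end{proof}

\section{Solution to the extremal problem for cliques}\label{sec:clique}

\subsection{Preliminaries}\label{sec:prelim}

We use Finner's form \cite{Fin} of H\"older's inequality.

\begin{lemma}[Generalized H\"older inequality]\label{lem:holder}
Let $S_1,\dots,S_m$ be subsets of a finite set $V$, possibly empty or repeated. Let $w_1,\dots,w_m\ge0$ satisfy $\sum_{i:v\in S_i}w_i\le1$ for every $v\in V$. Then, for nonnegative functions $f_i$ on $[n]^{S_i}$ and with $0^0=1$,
\[
\int\prod_if_i(x_{S_i})^{w_i}\dd x_V\le\prod_i\Bigl(\int f_i\Bigr)^{w_i}.
\]
\end{lemma}

\begin{proof}
Integrate out one variable $x_v$, applying H\"older's inequality to the factors with $v\in S_i$. This replaces each such $f_i$ by its average over $x_v$. Repeat for the other variables.
\end{proof}

If every $S_i$ is nonempty and every $f_i$ is at most $1$, then $f_i\le f_i^{w_i}$, so the exponents on the left may be dropped. For example, taking equal weights gives
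\begin{equation}\label{eq:holderclique}
t(K_j^{(s)},f)\le\Bigl(\int f\Bigr)^{j/s}\qquad\text{for $j\ge s\ge1$ and symmetric $f\colon[n]^s\to[0,1]$.}
\end{equation}

The following setup serves for both parts of Theorem \ref{thm:extremal}. Let $|U|\le\theta M$, that is, $\int U\le\theta p^\Delta$. Summing over sets of edges $F$, we have
\begin{equation}\label{eq:expand}
p^{-h}t(H,p+U)=1+\sum_{\emptyset\ne F\subseteq H}p^{-|F|}t(F,U).
\end{equation}
Let $d(x)=\int U(x,\cdot)\in[0,1]$ be the normalized degree of $x\in[n]$. Given a threshold $b>0$, put
\[
B=\{x:d(x)\ge b\},\qquad \oB=[n]\setminus B,\qquad m_j=p^{-\Delta}\int_{B^j\times\oB^{r-j}}U\quad(0\le j\le r).
\]
By Markov's inequality and the symmetry of $U$,
\begin{equation}\label{eq:mass}
\lambda(B)\le\theta p^\Delta/b\qquad\text{and}\qquad\sum_{j=0}^r\binom rjm_j\le\theta.
\end{equation}

\subsection{Proof of Theorem \ref{thm:extremal}(a)}

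Let $H=K_k^{(r)}$ with $k>r\ge2$. A \emph{star} is the set of all $\Delta$ edges of $H$ through one vertex.

\begin{lemma}[Negligible subgraphs]\label{lem:negligible}
If $\emptyset\ne F\subseteq H$ is neither $H$ nor a star, then $t(F,U)=o(p^{|F|})$.
\end{lemma}

\begin{proof}
Let $\nu$ be the maximum of $\sum_{e\in F}w_e$ over weights $w_e\ge0$ with $\sum_{e\ni v}w_e\le1$ for all $v$. Lemma \ref{lem:holder} gives $t(F,U)\lesssim p^{\Delta\nu}$, so it suffices to show that $\nu>|F|/\Delta$.

Suppose not. Then the weights $w_e=1/\Delta$ are optimal. By complementary slackness, an optimal dual solution $y\colon V(H)\to[0,\infty)$ has $\sum_{v\in e}y(v)=1$ for every $e\in F$, and vanishes at each vertex whose degree in $F$ is less than $\Delta$. Choose $v$ with $y(v)>0$, so that $F$ contains the star at $v$. Comparing edges of this star that differ in one vertex, we see that $y$ takes a single value $c$ on $V(H)\setminus\{v\}$. If $c>0$, then all degrees equal $\Delta$ and $F=H$. If $c=0$, then every edge of $F$ contains $v$ and $F$ is a star. Both cases were excluded.
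\end{proof}

Take $b=p^{\Delta/3}$, so that $\lambda(B)=o(p^{\Delta/2})$ by \eqref{eq:mass}. Let $F$ be a star. Fix the image $x$ of its center and apply \eqref{eq:holderclique} to $K_{k-1}^{(r-1)}$ and $U(x,\cdot)$. This gives
\[
t(F,U)\le\int d^{\frac{k-1}{r-1}}\le\int_Bd+b^{\frac{k-r}{r-1}}\int_{\oB}d\le(m_1+o(1))p^\Delta,
\]
because $\int_Bd\le m_1p^\Delta+(r-1)\lambda(B)^2$. For $H$ itself, either all vertices are mapped to $\oB$, or some vertex is mapped to $B$ and we discard the edges through it. By \eqref{eq:holderclique},
\[
t(H,U)\le(m_0p^\Delta)^{k/r}+k\lambda(B)(\theta p^\Delta)^{(k-1)/r}=(m_0^{k/r}+o(1))p^h,
\]
since $\lambda(B)=o(p^{\Delta/r})$ and $h=k\Delta/r$. Thus \eqref{eq:expand} is at most $1+m_0^{k/r}+km_1+o(1)$. The function $m_0^{k/r}+km_1$ is convex on the triangle $m_0,m_1\ge0$, $m_0+rm_1\le\theta$. Its maximum is therefore attained at a corner, and equals $Q(\theta)$. \qed

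\section{Solution to the extremal problem for the Pasch configuration}\label{sec:pasch}

Let $H$ be the $3$-graph \eqref{eq:pasch}, so that $\Delta=2$ and $h=4$. We keep the notation of Section \ref{sec:prelim}.

\subsection{Choice of the threshold}

We have $\int_0^\infty\lambda(d\ge b)\dd b=\int U\le\theta p^2$, while the integral of $1/b$ over $[p^{5/4},p^{9/8}]$ is $\frac18\log(1/p)$. Hence some $b$ in this interval satisfies
\[
b\,\lambda(d\ge b)\le\frac{8\theta p^2}{\log(1/p)}.
\]
Fix such a $b$. Then $\lambda(B)\le\theta p^{3/4}$ and $\int_{\oB}d^2\le b\,\theta p^2$, so
\begin{equation}\label{eq:threshold}
m_3\le p^{-2}\lambda(B)^3=o(1),\qquad\int_{\oB}d^2=o(p^3),\qquad\lambda(B)\int_{\oB}d^2=o(p^4).
\end{equation}

\subsection{Proof of Theorem \ref{thm:extremal}(b)}

Any two edges of $H$ share exactly one vertex, and all subgraphs with $i$ edges are isomorphic. Let $F_i$ be one of them. Then \eqref{eq:expand} equals
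\[
1+4p^{-1}t(F_1,U)+6p^{-2}t(F_2,U)+4p^{-3}t(F_3,U)+p^{-4}t(H,U).
\]

\emph{One edge.} We have $t(F_1,U)=\int U=o(p)$.

\emph{Two edges.} Put $d_0(x)=\int_{\oB^2}U(x,\cdot)$. Since $d\le d_0+2\lambda(B)$ and $d\le1$, we have $d^2\le d_0+2\lambda(B)d$. Therefore
\[
t(F_2,U)=\int d^2\le\int_Bd_0+2\lambda(B)\int_Bd+\int_{\oB}d^2=(m_1+o(1))p^2.
\]

\emph{Three edges.} Take $F_3=\{xyz',xy'z,x'yz\}$. The region $x\in\oB$ contributes at most $\int_{\oB}d^2$, as we see by discarding the edge that misses $x$. The same holds for $y$ and $z$. In the region $x,y,z\in B$, each factor is restricted to $B^2\times[n]$, where its integral is $(m_2+m_3)p^2$. By Lemma \ref{lem:holder} with weights $1/2$ and by \eqref{eq:threshold},
\[
t(F_3,U)\le(m_2+m_3)^{3/2}p^3+3\int_{\oB}d^2=(m_2^{3/2}+o(1))p^3.
\]

\emph{Four edges.} The region $x\in\oB$, $x'\in B$ contributes at most $\lambda(B)\int_{\oB}d^2=o(p^4)$, as we see by discarding the two edges through $x'$. The same holds for the five symmetric regions. Elsewhere, each opposite pair lies wholly in $B$ or wholly in $\oB$. There are $\binom3j$ ways to choose $j$ pairs to lie in $B$, and then every edge has exactly $j$ vertices in $B$. By Lemma \ref{lem:holder} with weights $1/2$, each such choice contributes at most $(m_jp^2)^2$. Hence
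\[
t(H,U)\le(m_0^2+3m_1^2+3m_2^2+o(1))p^4.
\]

Adding these estimates gives
\[
p^{-4}t(H,p+U)-1\le m_0^2+(6m_1+3m_1^2)+(4m_2^{3/2}+3m_2^2)+o(1).
\]
Apart from the error term, the right side is convex on the simplex $m_0,m_1,m_2\ge0$, $m_0+3m_1+3m_2\le\theta$. With $s=\theta/3$, its values at the nonzero corners are
\[
9s^2,\qquad 6s+3s^2,\qquad 4s^{3/2}+3s^2.
\]
The larger of the first two is $Q(\theta)$. The third is at most $Q(\theta)$, since $4s^{3/2}\le6\max\{s,s^2\}$. \qed

\section{Reduction to the extremal problem}\label{sec:reduction}

In this section $H$ is any $r$-graph with maximum degree $\Delta\ge2$.

\subsection{Codegrees locate the edges that matter}

The \emph{codegrees} of a weighted $r$-graph $U$ are the numbers $\sum_{S\supset T}U(S)$, indexed by $T\in\binom{[n]}{r-1}$.

\begin{lemma}\label{lem:container}
There is a constant $C=C(H)$ for which the following holds. Let $p\in(0,1)$ and $L\ge1$. To each weighted $r$-graph $U$ with $|U|\le LM$ one can assign a set $R=R(U)\subseteq\binom{[n]}r$, depending on $U$ only through its codegrees, such that
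\[
|R|\le CL^{h+3}M\qquad\text{and}\qquad t(H,p+U\one_R)\ge t(H,p+U)-hp^h/L.
\]
\end{lemma}

\begin{proof}
For $0\le j<r$ and $y\in[n]^j$, put
\[
D(y)=2^\Delta\Bigl(p^\Delta+\int U(y,z)\dd z\Bigr)\ge\int\bigl(p+U(y,z)\bigr)^\Delta\dd z,
\]
where $z$ ranges over $[n]^{r-j}$. These numbers are determined by the codegrees, and $\int D(y)\dd y\le2^{\Delta+1}Lp^\Delta$ for each $j$. For $e\in H$ define
\[
g_e(x_e)=\prod_{e'\in H\setminus\{e\}}D(x_{e\cap e'})^{1/\Delta}.
\]
Fix $x_e$ and apply Lemma \ref{lem:holder} to the variables outside $e$, with weights $1/\Delta$. This gives
\begin{equation}\label{eq:gradient}
\int\prod_{e'\ne e}\bigl(p+U(x_{e'})\bigr)\dd x_{V(H)\setminus e}\le g_e(x_e).
\end{equation}
Each vertex of $e$ lies in at most $\Delta-1$ other edges. So we may also apply Lemma \ref{lem:holder} to the variables inside $e$, with weights $1/(\Delta-1)$, to get
\[
\int g_e^{\Delta/(\Delta-1)}\lesssim(Lp^\Delta)^{(h-1)/(\Delta-1)}.
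\]
Set $\tau=L^{-2}p^{h-\Delta}$. By Markov's inequality,
\[
\lambda(g_e\ge\tau)\lesssim\tau^{-\Delta/(\Delta-1)}(Lp^\Delta)^{(h-1)/(\Delta-1)}=L^{2+(h+1)/(\Delta-1)}p^\Delta\le L^{h+3}p^\Delta.
\]
Let $R$ consist of the $r$-sets that, for some $e\in H$, have an ordering $x_e$ with $g_e(x_e)\ge\tau$. The last display gives the bound on $|R|$. Finally, replace $U$ by $U\one_R$ in one factor of $t(H,p+U)$ at a time. By \eqref{eq:gradient}, the total loss is at most
\[
\sum_{e\in H}\int(U-U\one_R)(x_e)\,g_e(x_e)\dd x_e\le h\tau\int U\le hp^h/L.\qedhere
\]
\end{proof}

Now assume the hypotheses of Theorem \ref{thm:reduction}, and fix $\delta_1\in(\delta_0,\delta)$. We use Lemma \ref{lem:container} with $L=\log^3(1/p)$. Put $K=CL^{h+3}$, so that $|R(U)|\le KM$ and $K=p^{-o(1)}$. Applying the hypothesis of the theorem to $U\one_{R(U)}$ shows that, for large $n$,
\begin{equation}\label{eq:key}
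|U|\le LM\ \text{ and }\ t(H,p+U)\ge(1+\delta_1)p^h\quad\Longrightarrow\quad|U\one_{R(U)}|>\theta M.
\end{equation}

\subsection{Proof of Theorem \ref{thm:reduction}: the probability}

Call $A\subseteq\binom{[n]}r$ a \emph{seed} if $|A|\le LM$ and $t(H,p+\one_A)\ge(1+\delta_1)p^h$. Let $\mathcal N$ be the event that $G$ contains no seed, and let $\ell=\lfloor LM/h\rfloor$. Expanding $X^\ell$ gives
\[
\EE[X^\ell\one_{\mathcal N}]\le\sum p^{|H_1\cup\dots\cup H_\ell|},
\]
where the sum is over sequences of labeled copies of $H$ in $K_n^{(r)}$ such that none of the sets $A_i=H_1\cup\dots\cup H_i$, $0\le i<\ell$, is a seed. Since $|A_i|\le LM$, \eqref{eq:cond} shows that each such $A_i$ satisfies $\sum_{H'}p^{|H'\setminus A_i|}\le(1+\delta_1)n^kp^h$. Summing over $H_\ell,H_{\ell-1},\dots,H_1$ in turn, we obtain $\EE[X^\ell\one_{\mathcal N}]\le((1+\delta_1)n^kp^h)^\ell$. By Markov's inequality, for large $n$,
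\[
\PP(\mathcal U\cap\mathcal N)\le\Bigl(\frac{1+\delta_1+o(1)}{1+\delta}\Bigr)^\ell=\exp(-\Omega(LM))\le p^{\theta M}.
\]

If $G$ does contain a seed $A$, then by \eqref{eq:key} it has at least $m=\lceil\theta M\rceil$ edges in $R(\one_A)$. For a fixed set $R$ of size at most $KM$, the probability of having $m$ edges in $R$ is at most
\[
\binom{|R|}mp^m\le(3Kp/\theta)^m=p^{(\theta-o(1))M}.
\]
The codegrees of $\one_A$ lie in $\{0,\dots,n-1\}$, so there are at most $\exp(n^{r-1}\log n)$ different sets $R(\one_A)$. This number is $p^{-o(M)}$. Indeed, $np^\Delta$ and $\log(1/p)$ both tend to infinity, so
\[
\log n=\log(np^\Delta)+\Delta\log(1/p)=o\bigl(np^\Delta\log(1/p)\bigr).
\]
A union bound now gives $\PP(\mathcal U)\le\PP(\mathcal U\cap\mathcal N)+\PP(\mathcal N^c)\le p^{(\theta-o(1))M}$. \qed

\medskip
This completes the proof of Theorem \ref{thm:main}. The last subsection is needed only for the statements about $\phi$.

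\subsection{Proof of Theorem \ref{thm:reduction}: the entropy}\label{sec:entropy}

For $u\in[0,1]$ and $s\ge0$, concavity of the logarithm gives $su-I_p(u)\le\log(1-p+p\exp(s))$. Hence
\begin{equation}\label{eq:tangent}
I_p(u)\ge su-p(\exp(s)-1).
\end{equation}
In particular $I_p\ge0$. Let $W$ be a weighted $r$-graph with $t(H,W)\ge(1+\delta)p^h$. We may assume that $I_p(W)\le\theta M\log(1/p)$ and that $n$ is large. Put
\[
\kappa=1/\log(1/p)\qquad\text{and}\qquad U=\max\{W-(1+\kappa)p,\,0\}.
\]
Since $\exp(\kappa)-1\le\kappa(1+\kappa)$, taking $s=\kappa$ in \eqref{eq:tangent} gives $|U|\le I_p(W)/\kappa\le LM$. Since $W\le(1+\kappa)(p+U)$, we also have $t(H,p+U)\ge(1+\delta_1)p^h$. By \eqref{eq:key} and $W\ge U$, the weight of $W$ on $R=R(U)$ exceeds $\theta M$. Summing \eqref{eq:tangent} over $R$ with $s=\log(1/(Kp))$, we conclude that
\[
I_p(W)\ge\theta M\log\frac1{Kp}-\frac{|R|}K\ge(\theta-o(1))M\log(1/p),
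\]
as required. \qed

\begin{thebibliography}{99}

\bibitem{BB} A. Basak and R. Basu, \emph{Upper tail large deviations of regular subgraph counts in Erd\H{o}s--R\'enyi graphs in the full localized regime}, Comm. Pure Appl. Math. \textbf{76} (2023); arXiv:1912.11410.

\bibitem{BK} A. Basak and S. Karmakar, \emph{Upper tail bounds for irregular graphs}, arXiv:2503.05311.

\bibitem{BGLZ} B. B. Bhattacharya, S. Ganguly, E. Lubetzky and Y. Zhao, \emph{Upper tails and independence polynomials in random graphs}, Adv. Math. \textbf{319} (2017), 313--347.

\bibitem{CD} S. Chatterjee and A. Dembo, \emph{Nonlinear large deviations}, Adv. Math. \textbf{299} (2016), 396--450.

\bibitem{CV} S. Chatterjee and S. R. S. Varadhan, \emph{The large deviation principle for the Erd\H{o}s--R\'enyi random graph}, European J. Combin. \textbf{32} (2011), 1000--1017.

\bibitem{CHMS} A. Cohen Antonir, M. Harel, F. Mousset and W. Samotij, \emph{Upper tails for irregular graphs beyond the mean-field regime}, arXiv:2606.14564.

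\bibitem{CDP} N. A. Cook, A. Dembo and H. T. Pham, \emph{Regularity method and large deviation principles for the Erd\H{o}s--R\'enyi hypergraph}, Duke Math. J. \textbf{173} (2024); arXiv:2102.09100.

\bibitem{CN} N. A. Cook and N. Nguyen, \emph{Upper tails for homomorphism counts in sparse random hypergraphs}, arXiv:2509.26569.

\bibitem{Eld} R. Eldan, \emph{Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations}, Geom. Funct. Anal. \textbf{28} (2018), 1548--1596.

\bibitem{Fin} H. Finner, \emph{A generalization of H\"older's inequality and some probability inequalities}, Ann. Probab. \textbf{20} (1992), 1893--1901.

\bibitem{FK} E. Friedgut and J. Kahn, \emph{On the number of copies of one hypergraph in another}, Israel J. Math. \textbf{105} (1998), 251--256.

\bibitem{HMS} M. Harel, F. Mousset and W. Samotij, \emph{Upper tails via high moments and entropic stability}, Duke Math. J. \textbf{171} (2022); arXiv:1904.08212.

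\bibitem{JOR} S. Janson, K. Oleszkiewicz and A. Ruci\'nski, \emph{Upper tails for subgraph counts in random graphs}, Israel J. Math. \textbf{142} (2004), 61--92.

\bibitem{JR} S. Janson and A. Ruci\'nski, \emph{The infamous upper tail}, Random Structures Algorithms \textbf{20} (2002), 317--342.

\bibitem{LiuZ} Y. P. Liu and Y. Zhao, \emph{On the upper tail problem for random hypergraphs}, Random Structures Algorithms \textbf{58} (2021); arXiv:1910.02916.

\bibitem{LuZ} E. Lubetzky and Y. Zhao, \emph{On the variational problem for upper tails in sparse random graphs}, Random Structures Algorithms \textbf{50} (2017), 420--436.

\end{thebibliography}

\end{document}
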